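# The Price of Decentralization in Instrumental Variable Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaido and Wüthrich compute instrumental variable quantile regressions by cycling through convex best-response problems, assuming that a cycle is a contraction. We study the population version of this algorithm near the true parameter, with $d$ bounded endogenous regressors and $d$ bounded instruments. Whenever the moment conditions have a nonsingular Jacobian, re-pairing, changing signs and shifting the variables makes the algorithm a local contraction. This repair can be unavoidably slow. We construct a random family of correctly specified models with binary regressors and instruments and first-stage correlation $1/4$. On this family, every such choice based on $N$ observations has, with high probability, spectral radius at least $1-\exp(1-cd/\log(Nd))$. When $N$ is a large power of $d$, the exponent is optimal up to a factor of order $\log^2d$. If each player may use orthogonal combinations of $m$ variables, the optimal exponent is $d/m$, up to the same factor.

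## 1. Introduction

The instrumental variable quantile regression (IVQR) model of Chernozhukov and Hansen (2005, 2006) identifies quantile effects through moment conditions that are difficult to solve numerically. Kaido and Wüthrich (2021, henceforth KW) turn these conditions into a game. One player controls the coefficients on the exogenous covariates. Each of $d$ further players controls one endogenous coefficient and is responsible for one instrument. Every best response is a convex quantile regression. With several endogenous regressors, the fastest procedure in KW lets the players respond in turn. It converges if the map $M$ describing one such sweep is a contraction, which, as KW note, demands more than the rank condition for local identification.

The model alone does not determine $M$. The researcher pairs instruments with regressors, orders the players, chooses signs, and adds constants to make the regression weights nonnegative. We call these choices a *tuning*. They leave the estimand unchanged. In this paper, we ask how far tuning can extend the reach of the algorithm. All results concern the population map near the true parameter.

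We first show that, for bounded regressors and instruments, tuning closes the gap between the two conditions. Some tuning makes $M$ a local contraction if and only if the rank condition holds. If the inverse Jacobian is polynomially bounded, our tuning halves the linearized error within $\exp(O(d\log d))$ sweeps.

Our main result is that this cost cannot be reduced by much. We construct random models in which the Jacobian for the endogenous coefficients is a polynomially small multiple of a nearly orthogonal matrix. With high probability, any tuning computed from polynomially many observations either fails to be a local contraction or needs $\exp(\Omega(d/\log d))$ sweeps. Even a tuning based on exact knowledge of the model has worst-case cumulative linearized error $\exp(\Omega(\sqrt d))$.

This cost is due to decentralization. If the variables may be recombined orthogonally, with each player using at most $m$ of them, the optimal exponent on the same models falls to $d/m$, up to logarithmic factors. Polynomially many sweeps suffice when $m=d$. With polynomially many observations, they suffice only if $m$ is at least of order $d/\log^2d$.

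The lower bounds rest on an estimate for random matrices. Multiply an orthogonally invariant random matrix by any fixed matrix. The probability that the spectrum lies in a half-annulus whose radii have ratio $e^R$ is then at most $\exp(-cd^2/R+Cd\log d)$. At the resolution of the data there are only $\exp(O(d\log(Nd)))$ tunings, so one of them can succeed only if $R$ is large.

### 1.1 Literature

KW give sufficient conditions for contraction and introduce shifts to obtain positive weights. They do not study shifts as a means of stabilization. Zhu (2018) proves that minimizing the IVQR GMM criterion is NP-hard on worst-case data sets, and proposes corrections based on an estimated Jacobian. Our bounds concern a narrower class of algorithms, but they are unconditional and hold in correctly specified models.

The idea behind our upper bound, to let the equations adjust on separated time scales, is due to Fisher and Fuller (1958). They show that a matrix with nonzero leading principal minors can be stabilized by a diagonal multiplier; see also Ballantine (1970) and the survey by Sun (2023). We adapt the idea to shifts and quantify it using a pivoting argument of Shah and Urschel (2026). We are not aware of an earlier proof that nearly exponential separation is necessary for well-conditioned matrices when the pairing is free.

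Saari and Simon (1978) show that universally convergent price mechanisms must use almost all of the Jacobian. Hart and Mas-Colell (2003) prove an impossibility theorem for uncoupled dynamics in games. Those results restrict information, whereas our tuning may depend on the entire sample. Finally, our random matrix estimate uses the real Schur decomposition as in Edelman (1997), and a logarithmic energy comparison in the spirit of Ben Arous and Zeitouni (1998). Both papers treat matrices with i.i.d. Gaussian entries. We need a bound that is uniform over all multipliers.

### 1.2 Organization of the Paper

Section 2 states the model, and Section 3 defines tunings. Section 4 constructs a convergent tuning. Section 5 presents the lower bounds, and Section 6 concludes. The proofs are in the appendix.

## 2. Setup and Model

We observe an outcome $Y$, exogenous covariates $X$, endogenous regressors $D\in\mathbb R^d$ and instruments $Z\in\mathbb R^d$. Fix $\tau\in(0,1)$. For $\theta=(\alpha',\beta')'$, the moment function is
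$$
\Psi(\theta)=E\left[\big(1\{Y\le X'\alpha+D'\beta\}-\tau\big)(X',Z')'\right].
$$

**Assumption 1.**

1. $P(Y\le X'\alpha^*+D'\beta^*\mid X,Z)=\tau$.
2. $X$ contains a constant, $E\|X\|^2<\infty$, and $|D_j|,|Z_j|\le1$ for all $j$.
3. The conditional density of $Y$ given $(D,X,Z)$ is bounded and continuous in $y$. If $f$ is its value at $X'\alpha^*+D'\beta^*$, then $E[fXX']$ is positive definite.

Assumption 1.1 is the moment restriction implied by the linear IVQR model. For bounded variables, the bounds in Assumption 1.2 are a choice of units.

Write $E^*[g]=E[fg]/E[f]$, and define
$$
A=E^*[ZD']-E^*[ZX']\,E^*[XX']^{-1}E^*[XD'].
$$
The Jacobian of $\Psi$ at $\theta^*$ is $E[f(X',Z')'(X',D')]$. It is nonsingular if and only if $A$ is.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\rho$ the spectral radius. The lower triangular part of $H$, including the diagonal, is $\operatorname{tril}(H)$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

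## 3. Decentralization and Tuning

A *tuning* $\omega=(O_Z,O_D,a,b)$ replaces $Z$ and $D$ by
$$
\tilde Z=O_ZZ+a,\qquad \tilde D=O_DD+b,
$$
where $O_Z$ and $O_D$ are orthogonal. We require that $a_j$ be at least the $\ell_1$ norm of row $j$ of $O_Z$, and that $b_j$ exceed the $\ell_1$ norm of row $j$ of $O_D$. Hence $\tilde Z_j\ge0$, $\tilde D_j>0$ and $a_j,b_j\ge1$. We also require $E^*[\tilde Z_j\tilde D_j]>0$, which is automatic when $A$ is nonsingular. Since $X$ contains a constant, the transformed model is equivalent to the original one.

The tuning has *width* $m$ if every row of $O_Z$ and $O_D$ has at most $m$ nonzero entries. For $m=1$ these matrices are signed permutations. Width one therefore describes the algorithm of KW with an arbitrary pairing, order of play, choice of signs, and shifts as in their Appendix B.

A sweep starts from the current coefficients on $\tilde D$. The first player updates $\alpha$ to solve the moment conditions for $X$. Then, for $j=1,\dots,d$ in turn, the coefficient on $\tilde D_j$ is updated to solve the moment condition for $\tilde Z_j$. This is a quantile regression with weights $\tilde Z_j/\tilde D_j$. Let $M_\omega$ be the resulting map on $\mathbb R^d$.

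**Lemma 1.** *Under Assumption 1, $M_\omega$ is well defined and continuously differentiable near the true coefficient vector, which it fixes. Its Jacobian there is*
$$
T_\omega=I-\big[\operatorname{tril}E^*[\tilde Z\tilde D']\big]^{-1}O_ZAO_D'. \tag{3.1}
$$

We measure speed by the gap $1-\rho(T_\omega)$ and by the cumulative error
$$
\mathcal C(T_\omega)=\sum_{s\ge0}\|T_\omega^s\|.
$$
The local contraction condition of KW (Assumption 5.2) says that the gap is positive. Because $\|T^s\|\ge\rho(T)^s$, a small positive gap forces on the order of $1/(1-\rho(T))$ sweeps, or more, to halve the worst-case linearized error. Also $\mathcal C(T)\ge1/(1-\rho(T))$ when the gap is positive.

Suppose that $M_\omega$ is a local contraction with modulus $\lambda$ in a norm satisfying $\|v\|\le|v|\le\chi\|v\|$. Then
$$
\rho(T_\omega)\le\lambda,\qquad \mathcal C(T_\omega)\le\chi/(1-\lambda).
$$
Lower bounds on our two measures thus restrict every contraction argument.

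## 4. A Convergent Population Algorithm

**Theorem 1.** *Suppose that Assumption 1 holds and that $\|A^{-1}\|\le\kappa$, where $\kappa\ge2$. Let $1\le m\le d$. From $\kappa$, $m$ and any matrix $\hat A$ with $\|\hat A-A\|\le(\kappa d)^{-C}$, one can construct a tuning $\omega$ of width $m$ such that*
$$
\mathcal C(T_\omega)\le(\kappa d)^{Cd/m},\qquad\text{and hence}\qquad 1-\rho(T_\omega)\ge(\kappa d)^{-Cd/m}.
$$

For $m=1$, the construction permutes the instruments, changes some signs, and sets $a_j=t$ and $b_j=t^{2j}$ for a large $t$. A large shift makes a player's best response small. Each player therefore moves much more slowly than her predecessors.

If $A$ is singular, (3.1) has eigenvalue one for every tuning. Together with Theorem 1 and the continuity of the Jacobian, this gives the following characterization.

**Corollary 1.** *Under Assumption 1, some tuning of width one makes $M_\omega$ a local contraction in some norm if and only if the Jacobian of $\Psi$ at $\theta^*$ is nonsingular.*

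## 5. Lower Bounds

### 5.1 A Family of Models

Let $d\ge144$, $\varepsilon=d^{-2}$ and $\varphi(u)=\cos(2\pi(u-\tau))$. Fix any continuously differentiable $\beta:[0,1]\to\mathbb R^d$ whose derivative has $\ell_1$ norm at most one and vanishes at $\tau$. For a $d\times d$ matrix $B$ with $\|B\|<2$, define a distribution $P_B$ as follows.

Set $X=1$. Draw $Z$ uniformly from $\{-1,1\}^d$ and, independently, $U$ uniformly from $(0,1)$. Given $(Z,U)$, let $D_1,\dots,D_d\in\{-1,1\}$ be independent with mean vector
$$
\mu_B(Z,U)=\tfrac14\big(1-\varphi(U)\big)Z+\varepsilon\varphi(U)B'Z.
$$
Each coordinate of $\mu_B$ is at most $1/2+2\varepsilon\sqrt d\le3/4$ in absolute value. Finally, let $Y=\Phi^{-1}(U)+D'\beta(U)$, where $\Phi$ is the standard normal distribution function.

**Lemma 2.** *$P_B$ is an IVQR model with rank invariance that is linear at every quantile. It satisfies Assumption 1 and, after any tuning, Assumptions 1 and 2 of KW. Moreover,*
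$$
E[D\mid Z]=Z/4,\qquad E^*[Z]=E^*[D]=0,\qquad A=\varepsilon B.
$$

We write $T_\omega(B)$ for (3.1) under $P_B$.

Let $\nu$ be the law of $Q+G/d$, where $Q$ is a Haar orthogonal matrix and $G$ is an independent matrix of i.i.d. standard normals. Let $\nu_0$ be $\nu$ conditioned on all singular values lying in $[1-3/\sqrt d,\,1+3/\sqrt d]$. Since $P(\|G\|>3\sqrt d)\le e^{-d/2}$ (Davidson and Szarek, 2001, Theorem II.13), we have $\nu_0\le2\nu$. Under $\nu_0$, the condition number of $A$ is $1+O(d^{-1/2})$.

### 5.2 Tunings Chosen from Data

**Theorem 2.** *Let $d$ exceed an absolute constant, and let $1\le m\le d$ and $N\ge1$. Draw $B$ from $\nu_0$, and then draw $N$ i.i.d. observations from $P_B$. Let $\hat\omega$ be any measurable, possibly randomized, function of the sample whose values are tunings of width $m$. With probability at least $1-e^{-d}$,*
$$
1-\rho\big(T_{\hat\omega}(B)\big)\le\exp\left(1-\frac{c\,d}{m\log(Nd)}\right).
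$$

The rule $\hat\omega$ may use unlimited computation and arbitrary real shifts. It may also know everything about the design except $B$, including $\theta^*$. Theorem 1 shows that the bound is nearly attained.

**Corollary 2.** *There is an absolute integer $k$ such that, in the setting of Theorem 2 with $N=d^k$, some rule achieves a gap of at least $\exp(-C(d/m)\log d)$, while every rule has a gap of at most $\exp(1-c(d/m)/\log d)$. Each statement holds with probability at least $1-e^{-d}$.*

### 5.3 Tunings Chosen with Knowledge of the Model

The next result holds for all tunings simultaneously.

**Theorem 3.** *Let $d$ exceed an absolute constant, and let $1\le m\le d$ and $0<\eta\le1/4$. Each of the following holds for all $B$ in a set of $\nu_0$-probability at least $1-e^{-d}$.*

*(i) For every tuning $\omega$ of width $m$, there is a $B_1$ with $\|B_1-B\|\le\eta$ and*
$$
1-\rho\big(T_\omega(B_1)\big)\le\exp\left(1-\frac{c\,d}{m\log(d/\eta)}\right).
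$$

*(ii) For every tuning $\omega$ of width $m$,*
$$
\mathcal C\big(T_\omega(B)\big)\ge\exp\left(c\min\left\{\sqrt{d/m},\ \frac{d}{m\log d}\right\}-2\right).
$$

Theorem 3 does not exclude a small spectral radius obtained by extremely precise tuning. It shows that such a tuning would be fragile and would have a very large cumulative error.

Both lower bounds follow from the next proposition.

**Proposition 1.** *Let $d\ge2$. Let $B$ be a random real $d\times d$ matrix with a continuous density that is invariant under left and right multiplication by orthogonal matrices. For every nonsingular $\Gamma$, every $r>0$ and every $R\ge1$,*
$$
P\Big(\text{every eigenvalue }z\text{ of }\Gamma B\text{ has }\operatorname{Re}z\ge0,\ r\le|z|\le re^R\Big)\le\exp\left(-\frac{d^2}{96R}+Cd\log d\right).
$$

The reason is that eigenvalues of similar modulus repel each other. Confining $d/R$ of them to a half-plane costs about $(d/R)^2$ in log-probability, and there are $R$ such groups.

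**Remark 5.1.** Several other adjustments do not help in this family.

- Since $(Z,D)$ takes every value in $\{-1,1\}^{2d}$, our constraints on $a$ and $b$ are necessary for $\tilde Z\ge0$ and $\tilde D>0$.
- Every function of a single $Z_j$ is affine, and changes of units leave $\rho(T_\omega)$ unchanged.
- The first-stage fitted values are proportional to $Z$.
- The simultaneous best-response map of KW is never a local contraction. After scaling rows and columns, all entries of $E^*[(1,\tilde Z')'(1,\tilde D')]$ lie in $[1-2\varepsilon,1+2\varepsilon]$. The negative of that map's Jacobian is therefore similar to a nonnegative matrix with row sums at least $d(1-2\varepsilon)/(1+2\varepsilon)>1$. ∎

## 6. Conclusion

Under the rank condition, tuning always restores local convergence of the population best-response algorithm. For tunings chosen from polynomially many observations, the cost can be $\exp(d^{1+o(1)})$ sweeps, and it falls only as players combine more variables.

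The lower bounds are asymptotic in $d$, so they are consistent with the good performance that KW report for up to three endogenous regressors. They do not apply to Newton-type methods or to iterations with memory. We leave open whether they hold when the smallest singular value of $A$ is bounded away from zero, and whether the exponent $\sqrt d$ in Theorem 3(ii) is sharp for $m=1$.

## Appendix A. Proofs of Results in Sections 3 and 4

Let $\Omega$ be the lower triangular matrix of ones. Its inverse has ones on the diagonal, $-1$ on the subdiagonal and zeros elsewhere, so $\|\Omega^{-1}\|\le2$. Write $\Lambda_a=\operatorname{diag}(a)$.

**Proof of Lemma 1.** By dominated convergence, the transformed moment function is continuously differentiable. Each player's moments have a nonsingular derivative in her own coefficients at the true parameter. The implicit function theorem gives the first claim, as in Appendix C.2 of KW.

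Let $H=E^*[\tilde Z\tilde D']$. Let $v$ and $v^+$ be the first-order errors before and after a sweep. The first player's error is $u=-E^*[XX']^{-1}E^*[X\tilde D']v$. The remaining players solve
$$
E^*[\tilde ZX']u+\operatorname{tril}(H)v^++\big(H-\operatorname{tril}(H)\big)v=0.
$$
Partialling out $X$ removes the shifts, so this reads $\operatorname{tril}(H)(v^+-v)+O_ZAO_D'v=0$. ∎

The next lemma and its proof follow Shah and Urschel (2026).

**Lemma 3.** *For every nonsingular $\hat A$, there is a permutation matrix $P$ such that every leading principal submatrix of $P\hat A$ has an inverse of norm at most $d^{3/2}\|\hat A^{-1}\|$.*

*Proof.* Let $V_k$ consist of the first $k$ columns of $\hat A$, and let $V_{k,S}$ be its restriction to the rows in $S$. Draw a $k$-element set $S_k$ with $P(S_k=S)=\det(V_{k,S})^2/\det(V_k'V_k)$. This is the determinantal measure of the column space of $V_k$.

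The determinantal measures of nested subspaces are stochastically ordered (Lyons, 2003, Theorem 6.2), and so admit a monotone coupling. We may therefore take $S_1\subset\dots\subset S_d$. By Cramer's rule and the Cauchy–Binet formula,
$$
E\|V_{k,S_k}^{-1}\|_F^2\le(d-k+1)\operatorname{tr}\big[(V_k'V_k)^{-1}\big]\le d^2\|\hat A^{-1}\|^2.
$$
Some chain thus has $\sum_k\|V_{k,S_k}^{-1}\|_F^2\le d^3\|\hat A^{-1}\|^2$. Order the rows along this chain. ∎

**Proof of Theorem 1.** Let $t=(\kappa d)^{C_1}$ for a large absolute constant $C_1$, and suppose that $\|\hat A-A\|\le1/t$. Call a quantity *moderate* if it is at most $(\kappa d)^{C_0}$ for an absolute $C_0$ that does not depend on $C_1$. Write $O_*(1/t)$ for a matrix whose norm is at most a moderate multiple of $1/t$. The entries of $A$ are partial covariances of variables bounded by one, so $\|A\|\le d$.

*Step 1: the tuning.* We have $\|\hat A^{-1}\|\le2\kappa$. Take $P$ from Lemma 3. All leading principal submatrices of $P\hat A$ and of $PA$ then have inverses of norm at most $4\kappa d^{3/2}$.

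Split the indices into $r=\lceil d/m\rceil$ consecutive blocks of size at most $m$, and consider the block LDU factorizations of $P\hat A$ and $PA$. The Schur complement of each leading submatrix has moderate norm. The inverse of each pivot block is a submatrix of the inverse of a leading submatrix. Hence all factors and all inverse pivots have moderate norm. By the Schur complement formula, corresponding pivots of the two matrices differ by $O_*(1/t)$.

By polar decomposition, choose an orthogonal $O_i$ such that $O_i$ times the $i$th pivot of $P\hat A$ is symmetric positive definite. Let $\hat\Delta$ be the block diagonal matrix of these products. Set
$$
O_Z=\operatorname{diag}(O_1,\dots,O_r)P,\qquad O_D=I,\qquad a_j=t,\qquad b_j=t^{2i}\ \text{ for }j\text{ in block }i.
$$
This is a tuning of width $m$. The block factorization $O_ZA=\mathsf L\Delta\mathsf U$ has moderate factors, and $\Delta\hat\Delta^{-1}=I+O_*(1/t)$.

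*Step 2: a similarity transformation.* We have $E^*[\tilde Z_j\tilde D_k]=tb_k(1+h_{jk})$ with $|h_{jk}|\le3\sqrt d/t$. Thus $\operatorname{tril}E^*[\tilde Z\tilde D']=tW\Lambda_b$, where $W$ is lower triangular and $W^{-1}=\Omega^{-1}+O_*(1/t)$. By (3.1),
$$
I-T_\omega=t^{-1}\Lambda_b^{-1}W^{-1}\mathsf L\Delta\mathsf U.
$$

Put $\tilde{\mathsf L}=\Lambda_b^{-1/2}W^{-1}\mathsf L\Lambda_b^{1/2}$ and $\tilde{\mathsf U}=\Lambda_b^{1/2}\mathsf U\Lambda_b^{-1/2}$. These conjugations preserve the diagonal blocks and multiply every other nonzero block by at most $1/t$. Hence $\tilde{\mathsf U}=I+O_*(1/t)$ and $\tilde{\mathsf L}=V_0+O_*(1/t)$, where $V_0$ is the block diagonal part of $\Omega^{-1}$. Define
$$
V=\tilde{\mathsf U}\tilde{\mathsf L}\Delta\hat\Delta^{-1}=V_0+O_*(1/t),\qquad \Sigma=t^{-1}\Lambda_b^{-1}\hat\Delta,\qquad S=\Sigma^{1/2}\tilde{\mathsf U}\Lambda_b^{1/2}.
$$
The matrix $\Lambda_b$ commutes with block diagonal matrices. Therefore $\Sigma$ is symmetric positive definite, and
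$$
ST_\omega S^{-1}=I-\Sigma^{1/2}V\Sigma^{1/2}.
$$

*Step 3: contraction.* On a block of size $n$,
$$
2y'V_0y=y_1^2+\sum_{j<n}(y_{j+1}-y_j)^2+y_n^2\ge\|y\|^2/n^2.
$$
For $C_1$ large, we thus have $y'Vy\ge\|y\|^2/(4d^2)$ for all $y\in\mathbb R^d$. We also have $\|V\|\le3$, and the eigenvalues of $\Sigma$ lie in $[t^{-2r-2},1/(36d^2)]$. With $y=\Sigma^{1/2}x$,
$$
\|x-\Sigma^{1/2}Vy\|^2\le\|x\|^2-\frac{\|y\|^2}{2d^2}+\frac{\|y\|^2}{4d^2}\le\Big(1-\frac{t^{-2r-2}}{4d^2}\Big)\|x\|^2.
$$
So $\|ST_\omega S^{-1}\|\le1-t^{-2r-3}$. Since $\|S\|,\|S^{-1}\|\le2t^r$, we obtain $\mathcal C(T_\omega)\le4t^{4r+3}$. The theorem follows because $r\le2d/m$. ∎

## Appendix B. Proof of Proposition 1

By rescaling $\Gamma$, we may take $r=1$. Let $p$ be the density of $B$, and let $O$ be an independent Haar orthogonal matrix. The matrix $\Xi=O\Gamma BO'$ has the same spectrum as $\Gamma B$ and the same law as $O\Gamma B$. Its density
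$$
g(\Xi)=|\det\Gamma|^{-d}\int p(\Gamma^{-1}O'\Xi)\,dO
$$
is continuous and orthogonally invariant on both sides. Its eigenvalues are almost surely distinct.

*Step 1: an integration formula.* Let $d=2n+\ell$. Let $\mathcal T_\ell$ be the space of block upper triangular matrices with $n$ diagonal blocks of size two, followed by $\ell$ of size one. A *flag of type $\ell$* is a chain of subspaces of $\mathbb R^d$ with these dimension increments.

Each such flag that is invariant under $\Xi$ gives a representation $\Xi=OJO'$ with $J\in\mathcal T_\ell$. Here $O$ is orthogonal and unique up to a block diagonal orthogonal factor. Let $\mathcal V(J)=\prod|\lambda_i-\lambda_j|$, where the product runs over unordered pairs of eigenvalues from different diagonal blocks. If $h\ge0$ is invariant under block diagonal orthogonal conjugation, then
$$
E\sum_{\text{invariant flags of type }\ell}h(J)=c_{d,\ell}\int_{\mathcal T_\ell}h(J)\,g(J)\,\mathcal V(J)\,dJ, \tag{B.1}
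$$
where $c_{d,\ell}$ depends only on $d$ and $\ell$.

This is the area formula for the map $(O,J)\mapsto OJO'$, with $O$ taken modulo block diagonal factors. By invariance, it suffices to compute the Jacobian at $O=I$. The differential there is $(K,\dot J)\mapsto KJ-JK+\dot J$, where $K$ is antisymmetric with zero diagonal blocks. For $k>j$, the $(k,j)$ block of the image is $K_{kj}J_{jj}-J_{kk}K_{kj}$, plus terms involving blocks of $K$ farther from the diagonal. The Jacobian is therefore the product of the determinants of these Sylvester operators, whose absolute value is $\mathcal V(J)$.

*Step 2: choosing a flag.* Write $\lambda_j=e^{t_j+\mathrm i\vartheta_j}$. Call $J$ *sorted* if its eigenvalues are distinct, satisfy $t_j\in[0,R]$ and $|\vartheta_j|\le\pi/2$, and have the following two properties.

(a) For each $2\times2$ block with real eigenvalues, its two values $t_j$ span an interval of length at most one. These intervals are disjoint.

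(b) For each integer $k$, at most one $1\times1$ block has $t_j\in[k,k+1)$.

On the event in the proposition, $\Xi$ almost surely has an invariant flag with sorted $J$. To obtain one, pair each nonreal eigenvalue with its conjugate. Then, for each $k$, pair consecutively the real eigenvalues with $t_j\in[k,k+1)$, leaving at most one unpaired.

Fix a sorted $J$. Let $\mathcal P$ be the set of unordered pairs $\{i,j\}$ from different blocks, at least one of which has size two. Write $\mathcal V=\mathcal V_1\mathcal V_2$, where $\mathcal V_2$ is the product over $\mathcal P$.

*Step 3: the cost of a half-plane.* Let $q=1-1/d$ and
$$
k_{ij}=\log\big|1-qe^{-|t_i-t_j|+\mathrm i(\vartheta_i-\vartheta_j)}\big|=-\sum_{s\ge1}\frac{q^s}{s}e^{-s|t_i-t_j|}\cos s(\vartheta_i-\vartheta_j).
$$
For $|w|\le1$ we have $|1-qw|^2-q|1-w|^2=(1-q)(1-q|w|^2)\ge0$. Hence
$$
\log|\lambda_i-\lambda_j|\le\max(t_i,t_j)+k_{ij}+1/d.
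$$

The series gives $|k_{ij}|\le e^{-|t_i-t_j|}\log d$. At most $2d$ ordered pairs, including those with $i=j$, lie within a block. By (b), the sum of $e^{-|t_i-t_j|}$ over ordered pairs of distinct $1\times1$ blocks is at most $4d$. Therefore
$$
\sum_{\mathcal P}k_{ij}\le-\frac12\sum_{s\ge1}\frac{q^s}{s}\mathcal E_s+3d\log d,\qquad \mathcal E_s=\sum_{i,j=1}^de^{-s|t_i-t_j|}\cos s(\vartheta_i-\vartheta_j).
$$

The kernel $e^{-s|t-u|}$ is positive definite, so it defines an inner product on signed measures on $[0,R]$. In this inner product, $\mathcal E_s$ is the sum of the squared norms of $\sum_j\cos(s\vartheta_j)\delta_{t_j}$ and $\sum_j\sin(s\vartheta_j)\delta_{t_j}$.

The measure $\xi=\frac12(\delta_0+\delta_R)+\frac s2\,du$ on $[0,R]$ satisfies $\int e^{-s|t-u|}\xi(du)=1$ for all $t\in[0,R]$. Its squared norm is therefore its mass, $1+sR/2$. The Cauchy–Schwarz inequality gives
$$
\mathcal E_s\ge\frac{\gamma_s^2}{1+sR/2},\qquad\gamma_s=\sum_j\cos s\vartheta_j.
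$$

For $|\vartheta|\le\pi/2$ we have $\cos\vartheta-\frac12\cos2\vartheta\ge\frac12$. So $\gamma_1-\gamma_2/2\ge d/2$, and Cauchy–Schwarz yields $\gamma_1^2+\gamma_2^2/2\ge d^2/6$. Keeping only the terms $s=1,2$,
$$
\frac12\sum_{s\ge1}\frac{q^s}{s}\mathcal E_s\ge\frac{q^2d^2}{12(1+R)}\ge\frac{d^2}{96R}.
$$

Let $\bar t_j$ be the average of the $t_i$ over the block containing $j$. We compare $\sum_{\mathcal P}\max(t_i,t_j)$ with $\sum_{\mathcal P}\max(\bar t_i,\bar t_j)$. Two blocks contribute equally to both sums if all values $t_i$ of one are at most all values of the other. By (a), the only remaining case is a block with a single value of $t$ lying inside the interval of a real pair. Each block lies inside at most one such interval, and the resulting difference is at most 2. Altogether,
$$
\log\mathcal V_2(J)\le\sum_{\mathcal P}\max(\bar t_i,\bar t_j)-\frac{d^2}{96R}+3d\log d+3d. \tag{B.2}
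$$

*Step 4: rotating the blocks.* For $\psi\in[0,2\pi)^n$, obtain $J^\psi$ from $J$ by multiplying the $k$th block row by the rotation through $\psi_k$, for each $k\le n$. The map $J\mapsto J^\psi$ is a linear isometry of $\mathcal T_\ell$. It preserves $g$, $\mathcal V_1$ and the determinant of each diagonal block.

A $2\times2$ block of a sorted $J$ has determinant $e^{2\bar t}>0$. It is thus a rotation times a positive definite matrix with trace at least $2e^{\bar t}$. As $\psi_k$ varies, its trace takes every value in $[-2e^{\bar t},2e^{\bar t}]$. Its eigenvalues can therefore be made equal to $e^{\bar t\pm\mathrm i\zeta_k}$ for any angle $\zeta_k$.

Take the $\zeta_k$ independent and uniform. The mean of $\log|e^{\bar t+\mathrm i\zeta}-z|$ over $\zeta$ is $\max(\bar t,\log|z|)$. Consequently,
$$
\max_\psi\log\mathcal V_2(J^\psi)\ge\sum_{\mathcal P}\max(\bar t_i,\bar t_j). \tag{B.3}
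$$

Next, $\mathcal V(J^\psi)$ is the absolute value of the product of the pairwise resultants of the blocks' characteristic polynomials. With the determinants fixed, this product has degree at most $d-2$ in the trace of each $2\times2$ block. It is thus a trigonometric polynomial of degree at most $d-2$ in each $\psi_k$. It has at most $(2d)^{d/2}$ Fourier coefficients, each bounded by the average of its absolute value. With (B.2) and (B.3), this shows that every sorted $J$ satisfies
$$
\mathcal V(J)\le e^{-d^2/(96R)+Cd\log d}\ \operatorname{avg}_\psi\mathcal V(J^\psi). \tag{B.4}
$$

*Step 5: conclusion.* By Step 2 and (B.1), the probability in the proposition is at most $\sum_\ell c_{d,\ell}\int1\{J\text{ sorted}\}\,g\mathcal V\,dJ$. Insert (B.4), drop the indicator, and change variables from $J$ to $J^\psi$. This gives the bound
$$
e^{-d^2/(96R)+Cd\log d}\sum_\ell c_{d,\ell}\int_{\mathcal T_\ell}g\mathcal V\,dJ.
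$$
By (B.1) with $h=1$, each summand is an expected number of invariant flags. A matrix with distinct eigenvalues has at most $d!$ invariant flags of each type. The sum is thus at most $(d+1)!$, which is absorbed in the constant $C$. ∎

## Appendix C. Proofs of the Remaining Results in Section 5

**Proof of Lemma 2.** The function $q(D,u)=\Phi^{-1}(u)+D'\beta(u)$ has $\partial_uq\ge\sqrt{2\pi}-1>1$ and maps $(0,1)$ onto $\mathbb R$. The common rank $U$ is independent of $Z$. The regressor $D$ is a function of $Z$, $U$ and independent auxiliary noise. This verifies the structural model.

The conditional density of $Y$ at $y=q(D,u)$ is
$$
\frac{P(D\mid Z,U=u)}{P(D\mid Z)\,\partial_uq(D,u)}.
$$
It is positive, continuous and bounded. This gives Assumption 1, as well as Assumption 2 of KW on any closed rectangle containing the true parameter in its interior.

Since $\partial_uq(D,\tau)$ does not depend on $D$, we have $E^*[\,\cdot\,]=E[\,\cdot\mid U=\tau]$ for functions of $(D,Z)$. The stated moments follow from $\varphi(\tau)=1$, $E[\varphi(U)]=0$ and $E[ZZ']=I$. ∎

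From now on, $p$ is the density of $\nu$. It is continuous, orthogonally invariant on both sides, and proportional to $\int\exp(-d^2\|B-Q\|_F^2/2)\,dQ$. Comparing the integrands gives
$$
|\log p(B_1)-\log p(B_2)|\le5d^{5/2}\|B_1-B_2\|_F\qquad\text{if }\|B_1\|,\|B_2\|\le4. \tag{C.1}
$$
By Lemmas 1 and 2, with $\tilde B=O_ZBO_D'$,
$$
I-T_\omega(B)=\big[\Lambda_a\Omega\Lambda_b+\varepsilon\operatorname{tril}(\tilde B)\big]^{-1}\varepsilon\tilde B. \tag{C.2}
$$
The multiplier in (C.2) depends on $B$, so Proposition 1 does not apply directly. The next lemma removes this dependence by a change of variables.

**Lemma 4.** *For every tuning $\omega$ and every $R\ge1$,*
$$
\nu\big\{B:\|B\|<2,\ \rho(T_\omega(B))\le1-e^{-R}\big\}\le\exp\left(-\frac{d^2}{192R}+Cd\log d\right).
$$
*Moreover, $\|T_\omega(B_1)-T_\omega(B_2)\|\le\|B_1-B_2\|$ whenever $\|B_1\|,\|B_2\|<2$.*

*Proof.* The map $B\mapsto\tilde B$ preserves $\nu$ and both norms, so we may take $\tilde B=B$. Let $\Gamma=\varepsilon(\Lambda_a\Omega\Lambda_b)^{-1}$. Since $a_j,b_j\ge1$, we have $\|\Gamma\|\le2\varepsilon$. By (C.2),
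$$
I-T_\omega(B)=\Gamma F(B),\qquad F(B)=(I+W)^{-1}B,\qquad W=\operatorname{tril}(B)\Gamma.
$$

On the convex set $\{\|B\|<2\}$, we have $\|W\|_F\le4d^{-3/2}\le1/2$. Hence $\|F(B)\|\le4$ and $\|F(B)-B\|_F\le16d^{-3/2}$. The derivative of $F$ in direction $\dot B$ is
$$
\dot F=(I+W)^{-1}\big(\dot B-\operatorname{tril}(\dot B)\Gamma F(B)\big),
$$
so that
$$
\|\dot F-\dot B\|_F\le(8d^{-3/2}+16d^{-2})\|\dot B\|_F\le24d^{-3/2}\|\dot B\|_F.
$$
Thus $F$ is injective on this set, with Jacobian determinant at least $(1-24d^{-3/2})^{d^2}\ge e^{-48\sqrt d}$. By (C.1), $p(B)\le e^{80d}p(F(B))$. For every Borel set $\mathcal S$, a change of variables now gives
$$
\nu\{\|B\|<2,\ F(B)\in\mathcal S\}\le e^{80d+48\sqrt d}\,\nu(\mathcal S).
$$

If $\rho(T_\omega(B))\le1-e^{-R}$, the eigenvalues of $\Gamma F(B)$ have positive real part and modulus in $[e^{-R},2]\subset[e^{-R},e^R]$. Proposition 1, with $2R$ in place of $R$, proves the first claim. For the second, the derivative bound gives
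$$
\|T_\omega(B_1)-T_\omega(B_2)\|\le3\varepsilon\|B_1-B_2\|_F\le\|B_1-B_2\|.\qquad∎
$$

To pass from one tuning to all tunings, we show that rounding a tuning has exactly the same effect on the spectrum as slightly perturbing the model.

**Lemma 5.** *Let $0<\delta\le1/28$ and $1\le R\le cd/(m\log(d/\delta))$. There is a Borel set $\mathcal G\subset\{\|B\|<2\}$ with $\nu(\mathcal G)\le e^{-2d}$ and the following property. To each tuning $\omega$ of width $m$, one can measurably assign matrices $P_1,P_2$ with $\|P_i-I\|\le2\delta$ such that*
$$
\|B\|\le3/2\ \text{ and }\ \rho(T_\omega(B))\le1-e^{-R}\quad\Longrightarrow\quad P_1BP_2'\in\mathcal G.
$$

*Proof.* Suppose that the left side holds. Taking determinants in (C.2) gives
$$
e^{-Rd}\le|\det(I-T_\omega(B))|\le\frac{(2\varepsilon)^d}{\prod_j(a_jb_j/2)}.
$$
Since $R\le d$, all $a_j$ and $b_j$ lie in $[1,e^{d^2}]$. For tunings outside this range the implication is vacuous, and we set $P_1=P_2=I$.

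Partition the other tunings into Borel cells by recording three things:

- for each row of $O_Z$ and $O_D$, the lexicographically first $m$-element set containing its support;
- each entry in those positions, to within an interval of length $\delta/d$;
- each $\log a_j$ and $\log b_j$, to within an interval of length $\delta/2$.

There are at most $(3d^2/\delta)^{4dm}$ cells. Choose a representative $\omega^\circ$ in each nonempty cell, and let
$$
\mathcal G=\bigcup_{\omega^\circ}\big\{B:\|B\|<2,\ \rho(T_{\omega^\circ}(B))\le1-e^{-R}\big\}.
$$
Lemma 4 and a union bound give $\nu(\mathcal G)\le e^{-2d}$ if $c$ is small enough.

For $\omega$ in the cell of $\omega^\circ$, set
$$
P_1=(O_Z^\circ)'\Lambda_{a^\circ}\Lambda_a^{-1}O_Z,\qquad P_2=(O_D^\circ)'\Lambda_{b^\circ}\Lambda_b^{-1}O_D.
$$
Then $\|P_i-I\|\le\delta+(e^{\delta/2}-1)\le2\delta$. For $\|B\|\le3/2$, it follows that $\|P_1BP_2'-B\|\le7\delta$, and so $\|P_1BP_2'\|<2$.

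Put $B^\flat=\Lambda_a^{-1}O_ZBO_D'\Lambda_b^{-1}$. By (C.2),
$$
I-T_\omega(B)=\Lambda_b^{-1}\big[\Omega+\varepsilon\operatorname{tril}(B^\flat)\big]^{-1}\varepsilon B^\flat\Lambda_b.
$$
The spectrum of $T_\omega(B)$ thus depends only on $B^\flat$. The pairs $(\omega,B)$ and $(\omega^\circ,P_1BP_2')$ have the same $B^\flat$, which proves the implication. ∎

**Proof of Theorem 2.** Conditioning on any auxiliary randomness, we may take $\hat\omega$ to be deterministic. The sample is a function, not depending on $B$, of $w=(Z_i,U_i,D_i)_{i\le N}$. Let $L_B(w)$ be the likelihood of $w$.

The likelihood depends on $B$ only through the factors $1+D_{ik}\mu_{B,k}(Z_i,U_i)$, each of which is at least $1/4$. Hence
$$
|\log L_{B_1}(w)-\log L_{B_2}(w)|\le4\varepsilon dN\|B_1-B_2\|\le N\|B_1-B_2\|. \tag{C.3}
$$

Let $\delta=1/(Nd^3)$ and $R=cd/(m\log(d/\delta))$, with $c$ from Lemma 5. Note that $\log(d/\delta)\le4\log(Nd)$. If $R<1$ the claim is trivial, because the gap is at most one. Otherwise, let $B_w=P_1BP_2'$, where $P_1,P_2$ are assigned to $\hat\omega(w)$ by Lemma 5. Since $\nu_0\le2\nu$,
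$$
P\big(\rho(T_{\hat\omega}(B))\le1-e^{-R}\big)\le2\iint1\{\|B\|\le3/2,\ B_w\in\mathcal G\}\,p(B)L_B(w)\,dB\,dw.
$$

On the domain of integration, $\|B_w-B\|\le7\delta$. By (C.1) and (C.3),
$$
p(B)L_B(w)\le e^{35d^3\delta+7N\delta}\,p(B_w)L_{B_w}(w)\le e^{42}\,p(B_w)L_{B_w}(w).
$$
For fixed $w$, the linear map $B\mapsto B_w$ has determinant at least $(1-2\delta)^{2d^2}\ge1/2$. Change variables to $B_w$ for each $w$, and then integrate out $w$. The probability is at most $4e^{42}\nu(\mathcal G)$, which is at most $e^{-d}$ for large $d$. ∎

**Proof of Corollary 2.** The bound for every rule is Theorem 2. For attainability, a rule that knows $\beta(\cdot)$ can recover $U_i$ from $(Y_i,D_i)$. Since $E[\varphi(U)ZD']=A/2-I/8$, the matrix
$$
\hat A=\frac14I+\frac2N\sum_{i=1}^N\varphi(U_i)Z_iD_i'
$$
is unbiased for $A$. Under $\nu_0$, we have $\|A^{-1}\|\le\kappa=2d^2$. For $k$ large, Hoeffding's inequality applied to each entry gives $\|\hat A-A\|\le(\kappa d)^{-C}$ with probability at least $1-e^{-d}$. Now apply Theorem 1. ∎

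**Proof of Theorem 3.** (i) Let $\delta=\eta/7$ and $R=cd/(m\log(d/\delta))$. As before, we may assume that $R\ge1$. Take $\mathcal G$ from Lemma 5. With $\nu_0$-probability at least $1-2e^{-2d}$, we have $B\notin\mathcal G$ and $\|B\|\le5/4$.

Given $\omega$, let $B_1=P_1^{-1}B(P_2')^{-1}$. Then
$$
\|B_1-B\|\le\tfrac54\big((1-2\delta)^{-2}-1\big)\le\eta,
$$
so $\|B_1\|\le3/2$. Since $P_1B_1P_2'=B\notin\mathcal G$, Lemma 5 gives $\rho(T_\omega(B_1))>1-e^{-R}$.

(ii) Let $R_0=\min\{\sqrt{d/m},\,d/(m\log d)\}$ and $\eta=e^{-R_0}/4$. Then $d/(m\log(d/\eta))\ge R_0/3$. Take $B$ for which (i) holds with this $\eta$. Fix $\omega$, and write $T=T_\omega(B)$ and $\mathcal C=\mathcal C(T)$. We may assume that $\mathcal C\le e^{R_0}$, since otherwise there is nothing to prove.

Let $B_1$ be given by (i), and let $T_1=T_\omega(B_1)$. By Lemma 4, $\|T_1-T\|\le\eta\le1/(4\mathcal C)$. For $|z|\ge1$, the Neumann series gives $\|(zI-T)^{-1}\|\le\mathcal C$.

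Suppose that $T_1$ had an eigenvalue of modulus greater than $1-1/(2\mathcal C)$. Some $z$ with $|z|\ge1$ would lie within $1/(2\mathcal C)$ of it. The smallest singular value of $zI-T$ would then be at most $3/(4\mathcal C)$, a contradiction. Therefore
$$
\frac1{2\mathcal C}\le1-\rho(T_1)\le\exp(1-cR_0/3),
$$
which gives $\mathcal C\ge\exp(cR_0/3-2)$. ∎
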